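# Repeated Cholesky de-correlation in longitudinal data time-varying nonparametric models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, You and Lian estimate the surface $\mu$ in $Y(t)=\mu(t,Z(t))+\varepsilon(t)$ by subtracting from each response a Cholesky prediction based on earlier residuals, and then smoothing once more. We ask what happens when this step is repeated. For boundedly many visits whose times do not cluster, the iteration converges with probability tending to one for any fixed autoregressive coefficients, and it forgets its starting value at factorial speed. At the population level, when pairs of visits have a bounded positive density, convergence for all coefficients characterizes the linear models that are closed under multiplication by functions of time. For $m$ independent design points per subject and bandwidth $h$, we bound the spectral radius on both sides by explicit multiples of $(m-1)h$. The constants coincide for the uniform kernel, giving a sharp threshold in the number of visits. Finally, when the autoregressive model is correct and regularity conditions hold, repetition removes the bias caused by outcome-dependent visits, dropout and covariates. About $\ln n/(3\ln\ln n)$ repetitions suffice for $n$ subjects, and the constant $1/3$ cannot be lowered.

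**AMS 2000 classifications:** primary 62G08; secondary 62G20, 45D05

**Key words and phrases:** Longitudinal data; Modified Cholesky decomposition; Outcome-dependent follow-up; Spectral radius; Time-varying; Volterra operator.

## 1 Introduction

Longitudinal studies record a response and a covariate at several visits of each subject, and the errors of one subject are usually correlated. Jiang and Wang [5] allowed the regression function to change with time:

$$Y(t)=\mu(t,Z(t))+\varepsilon(t).\tag{1}$$

Liu, You and Lian [10] showed how to exploit the correlation in this model. Following [13, 17], they regress the $j$th error of subject $i$ on its predecessors,

$$\varepsilon_{ij}=\sum_{\ell<j}\phi_{ij\ell}\,\varepsilon_{i\ell}+e_{ij},\qquad \phi_{ij\ell}=W_{ij\ell}^\top\theta,\tag{2}$$

where the $W_{ij\ell}\in\mathbb R^q$ are observed. They estimate the sum in (2) from the residuals of a pilot fit, subtract it from the response, and smooth again. They also propose a method for deciding whether the first argument of $\mu$ can be dropped.

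The second fit has residuals of its own, so the step can be repeated. Does the repetition converge, and is anything gained by it? Convergence is not automatic, since the coefficients in (2) are unconstrained and one step can enlarge the error by any factor. The answer connects the two halves of [10], because it depends on whether time is an argument of the fitted function.

Single de-correlation steps were studied by Xiao et al. [16] for time series and by Yao and Li [17] for longitudinal data. Wang [15] proposed a different iteration, based on the inverse covariance matrix, and Lin et al. [7] expressed its fixed point in closed form. The integral equations of Mammen et al. [11] and Linton and Mammen [8] are first-order conditions of least squares problems, and their analysis uses that structure. The present iteration is not self-adjoint and is not a descent method. We know of no earlier convergence theory for it.

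The mechanism we use is that Cholesky prediction carries errors only forward in time, whereas a smoother that is local in time carries them backward by at most one bandwidth. Their product is thus nearly a Volterra operator [4]. This leads to three results on convergence.

1. For bounded, non-clustering visits, the sample iteration converges with probability tending to one, with no contraction or invertibility assumption (Theorem 1).
2. For independent design points, its spectral radius is governed by the autoregressive coefficient at lag zero and by a large deviation constant of the kernel (Theorem 2).
3. At the population level, under a positivity condition on the design, only fully time-varying models give convergence for all coefficients (Theorem 4).

The weighted norm behind the first result is Bielecki's [1]. The constant in the second is a continuous analogue of the spectral edge of a banded Toeplitz matrix, as in Schmidt and Spitzer [14].

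Repetition also has a statistical benefit. Marginal methods can be biased when past responses influence later covariates [12] or visits [6]. Known remedies include weighting by a model for the visit intensity [6], parametric likelihood [9], and martingale models for increments [2]. As in the last two, we use the fact that innovations stay centered under such feedback. The estimator of [10] can then be inconsistent, because it inherits bias from its pilot. The iteration forgets the pilot and recovers the limit law of [10] without a model for the feedback (Theorems 3 and 5).

Section 2 studies the iteration and the resulting estimator. Section 3 characterizes the models in which it always converges. Section 4 works out two examples, and Section 5 lists open points. All proofs are in the Appendix.

## 2 Iteration methodology

### 2.1 Repeating the de-correlation step

There are $n$ independent and identically distributed subjects. Subject $i$ is seen at times $t_{i1}<\dots<t_{im_i}$, with design points $X_{ij}=(t_{ij},Z_{ij})\in\mathcal X=[0,1]^2$ and responses $Y_{ij}$. A function $g$ on $\mathcal X$ is identified, when needed, with the array $(g(X_{ij}))$. The supremum norm and its operator norm are both written $\|\cdot\|$, and $\varrho$ denotes spectral radius.

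Put $K_h(u,v)=h^{-2}K(u/h)K(v/h)$ and $d(x,y)=(1,(y-x)^\top/h)^\top$. The local linear smoother of an array $v$ is

$$(Sv)(x)=\frac1n\sum_{i,j}s(x,X_{ij})v_{ij},\qquad s(x,y)=(1,0,0)\widehat M(x)^{-1}d(x,y)K_h(y-x),$$

where $\widehat M(x)=n^{-1}\sum_{i,j}K_h(X_{ij}-x)d(x,X_{ij})d(x,X_{ij})^\top$. Let $(L_\theta v)_{ij}=\sum_{\ell<j}W_{ij\ell}^\top\theta\,v_{i\ell}$. For a given $\theta$, the iteration is

$$\widehat\mu_\theta^{(k+1)}=S\{Y-L_\theta(Y-\widehat\mu_\theta^{(k)})\}.\tag{3}$$

Unless stated otherwise it starts at $\widehat\mu^{(0)}_\theta=SY$. Its linear part is the finite-rank operator $\widehat A_\theta=SL_\theta$.

**Assumption 1:** The $m_i\ge1$ are bounded, and the measure $\mathrm E\sum_j1\{X_{ij}\in\cdot\}$ has a continuous positive density $f$ on $\mathcal X$.

**Assumption 2:** The measure $\mathrm E\sum_{\ell<j}1\{(X_{ij},t_{i\ell})\in\cdot\}$ has a bounded density on $[0,1]^3$, and the $W_{ij\ell}$ are bounded.

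**Assumption 3:** $K$ is a symmetric probability density, Lipschitz on $[-1,1]$, positive on $(-1,1)$ and zero outside $[-1,1]$. Also $h\asymp n^{-\alpha}$ with $0<\alpha<1/3$.

**Remark 1.** Assumption 2 says that visit times do not cluster. It does not require a joint density for the covariate values of one subject. Baseline covariates, such as body mass index in the application of [10], are therefore allowed.

**Theorem 1.** *(Convergence) Under Assumptions 1–3 there is a constant $C$ such that, with probability tending to one, simultaneously for all $\theta\in\mathbb R^q$ and $k\ge1$,*

$$\|\widehat A_\theta^{\,k}\|\le\{C|\theta|\max(1/k,h)\}^k.\tag{4}$$

*On this event $\varrho(\widehat A_\theta)\le C|\theta|h$. Whenever $C|\theta|h<1$, the iteration (3) has a unique fixed point $\widehat\mu_\theta$ and converges to it from every bounded starting function.*

**Remark 2.** Nothing is assumed about the responses. The covariance model may be wrong, and $\theta$ may be chosen from the data. Summing (4) also shows that $\|(I-\widehat A_\theta)^{-1}\|$ is bounded on compact sets of $\theta$, with probability tending to one.

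### 2.2 Spectral radius and the number of visits

In practice a subject may have about one visit per bandwidth, and then the constant in Theorem 1 matters. We determine it for designs of the type simulated in [10], and we let the number of visits grow.

**Assumption 4:** Each subject has $m=m_n$ visits, where $2\le m=O(1/h)$. They are obtained by ordering in time $m$ independent points with a continuous positive density $p$ on $\mathcal X$. The coefficients used in (3) are $\phi_{ij\ell}=\phi(t_{ij},t_{i\ell})$ for a fixed continuous function $\phi$. Moreover $\alpha<1/4$.

Write $\widehat A$ for the linear part of the iteration, and define

$$\kappa(t)=|\phi(t,t)|\int_0^1p(t,z)\,dz,\qquad \kappa^*=\max_t\kappa(t),$$

$$\Psi(b)=\int e^{bu}K(u)\,du,\qquad c_K=\min_{b>0}\frac{\Psi(b)}b .$$

Let $\beta$ be the minimizer, which is unique by strict log-convexity.

A second constant describes the ends of the time interval. For $0\le y\le1$, let $K_y$ be the local linear boundary kernel. This is the function of the form $(c_0+c_1u)K(u)1\{u\ge-y\}$ with integral one and first moment zero. Set

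$$a_\pm(y)=\int|K_y(u)|e^{\pm\beta u}du,\qquad b_K=\max_{0\le x\le1}\max\Big\{\int_0^xa_+(y)e^{\beta(y-x)}dy,\ \frac{a_-(x)}\beta\Big\}.$$

Since $K_1=K$, we have $b_K\ge c_K$.

**Theorem 2.** *(Spectral radius) Under Assumptions 3 and 4,*

$$c_K\kappa^*-o_p(1)\le\frac{\varrho(\widehat A)}{(m-1)h}\le\max\{c_K\kappa^*,\,b_K\kappa(0),\,b_K\kappa(1)\}+o_p(1).$$

*For the uniform kernel, $b_K=c_K=0.905\ldots$, so the ratio converges in probability to $c_K\kappa^*$.*

**Remark 3.** Suppose that the two bounds agree and that $(m-1)h\to\tau$. With probability tending to one, the iteration converges from every start if $c_K\kappa^*\tau<1$, and diverges from generic starts if $c_K\kappa^*\tau>1$. For the choice $W_{ij\ell}=(1,t_{i\ell}-t_{ij})^\top$ of [10], uniform times and the uniform kernel, the threshold is $c_K(m-1)h|\theta_1|=1$. The slope $\theta_2$ plays no part.

### 2.3 Estimator of the mean function under feedback

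Now suppose that $Y_{ij}=\mu(X_{ij})+\varepsilon_{ij}$ and that (2) holds with parameter $\theta_0$. Let $\mathcal F_{ij}$ be generated by all data from the first $j-1$ visits, by whether visit $j$ takes place, and by $X_{ij}$ and the $W_{ij\ell}$ if it does. Put $\Pi_{ij}=\sum_{\ell<j}W_{ij\ell}\varepsilon_{i\ell}$.

**Assumption 5:** On $\{m_i\ge j\}$, $\mathrm E(e_{ij}\mid\mathcal F_{ij})=0$ and $\mathrm E(e_{ij}^2\mid\mathcal F_{ij})=\sigma^2>0$. For every $r\ge1$, the measure $\mathrm E\sum_{\ell\le j}|e_{i\ell}|^r1\{X_{ij}\in\cdot\}$ has a bounded density.

**Assumption 6:** $\mu\in C^2(\mathcal X)$, $K(1)=0$, and $\theta_0$ belongs to a known compact set $\Theta$. The matrix $\Lambda=\mathrm E\sum_j\Pi_{ij}\Pi_{ij}^\top$ is positive definite, and the density of $X_{i1}$ is positive almost everywhere.

**Remark 4.** Earlier responses may determine, in an unknown way, whether the subject returns, when it returns, and its next covariate value. Thus $\varepsilon_{ij}$ need not be centered given $X_{ij}$, and the pilot $SY$ need not be consistent.

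Run (3) with a bandwidth $h_1\asymp n^{-1/5}$. By Theorem 1, with probability tending to one the limit exists for every $\theta\in\Theta$, so we may define

$$\widehat\theta\in\arg\min_{\theta\in\Theta}\sum_{i,j}\{(I-L_\theta)(Y-\widehat\mu_\theta)\}_{ij}^2 .$$

Let $S_2$ be the smoother with a bandwidth $h_2\asymp n^{-1/6}$, and set

$$\widehat\mu^R=S_2\{Y-L_{\widehat\theta}(Y-\widehat\mu_{\widehat\theta})\},\qquad \widehat\mu^{R,k}=S_2\{Y-L_{\widehat\theta}(Y-\widehat\mu^{(k)}_{\widehat\theta})\}.$$

Apart from the choice of $\widehat\theta$, the estimator of [10] is $\widehat\mu^{R,0}$. The infeasible estimator that removes the correlation exactly is $S_2(\mu+e)$. Write $\mu_2=\int u^2K(u)du$ and $\nu_0=\int K^2(u)du$.

**Theorem 3.** *(Oracle property under feedback) Under Assumptions 1–3, 5 and 6, for every $\epsilon>0$,*

$$|\widehat\theta-\theta_0|+\|\widehat\mu^R-S_2(\mu+e)\|=O_p(n^{-2/5+\epsilon}).$$

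*At each interior point $x$,*

$$\sqrt{nh_2^2}\,\Big\{\widehat\mu^R(x)-\mu(x)-\frac{\mu_2h_2^2}2\Big(\frac{\partial^2\mu}{\partial t^2}+\frac{\partial^2\mu}{\partial z^2}\Big)(x)\Big\}\rightsquigarrow\mathcal N\Big(0,\frac{\sigma^2\nu_0^2}{f(x)}\Big).$$

*The same limit holds for $\widehat\mu^{R,k}$ if $k\ge(1/3+\epsilon)\ln n/\ln\ln n$ for some $\epsilon>0$.*

Since $f$ integrates to $\mathrm E m_i$, this is the limit law for the mean function in Theorem 3 of [10].

## 3 Model characterization

We next ask which feature of model (1) is responsible for Theorem 1. Let a model be any closed linear subspace $\mathcal V$ of $L^2(f)$, with orthogonal projection $P$. Let the coefficients be $\phi(X_{ij},X_{i\ell})$ for a bounded function $\phi$, and let the responses be square integrable.

The population form of (3) fits the pseudo-responses by least squares over $\mathcal V$. Its linear part is $PA_\phi$, where

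$$(A_\phi g)(x)=\frac1{f(x)}\int\phi(x,y)f_2(x,y)g(y)\,dy$$

and $f_2$ is the density of $\mathrm E\sum_{\ell<j}1\{(X_{ij},X_{i\ell})\in\cdot\}$.

**Theorem 4.** *(Characterization) Suppose that Assumption 1 holds and that $f_2$ exists, is bounded, and is positive almost everywhere on the set where $y$ is earlier than $x$. The following are equivalent.*

*(i) For every polynomial $\phi$, the population iteration converges from every start in $\mathcal V$.*

*(ii) For every bounded $\phi$, $\varrho(PA_\phi)=0$.*

*(iii) $\mathcal V$ is closed under multiplication by bounded measurable functions of time.*

Condition (iii) holds for model (1) and for the varying-coefficient model $\beta_0(t)+\beta_1(t)z$. The proof does not use the dimension of $z$, so it also covers the closed model space of the time-varying additive model of Zhang et al. [18].

The condition fails for $\mu(z)$, for the additive model $g_1(t)+g_2(z)$, for the partially linear model $g(t)+\beta z$, and for every nonzero finite-dimensional model. In each of these, some coefficients of the form (2), with $W_{ij\ell}$ made of monomials in the two design points, make the iteration diverge.

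## 4 Examples

**Example 4.1** *(Dropping time can destroy convergence.)* Each subject has $m$ independent uniform visit times and an independent uniform baseline covariate $Z_i$. Let $\phi_{ij\ell}\equiv\theta$. By Theorem 1, the bivariate iteration has spectral radius $O_p(h)$.

Now smooth in $z$ alone, as one would after selecting the time-invariant model. All visits of a subject receive the same weight, the weights sum to one, and $(L_\theta1)_{ij}=\theta(j-1)$. Hence the constant function is an exact eigenfunction, with eigenvalue $\theta(m-1)/2$. For $m=6$ and $\theta=0.5$, this iteration diverges from generic starts at every sample size and bandwidth for which it is defined.

**Example 4.2** *(Outcome-dependent dropout.)* Two visits are scheduled at the order statistics of two uniform times. The covariate values are independent and uniform, and the innovations are independent random signs. Let $\mu=0$, $W_{i21}=1$ and $\theta_0>0$. The second visit takes place only if $Y_{i1}>0$.

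Here $f(t,z)=2-t$, and all assumptions of Theorem 3 hold for a kernel with $K(1)=0$. The number of repetitions in that theorem is needed even if $\theta_0$ is known.

**Theorem 5.** *(Number of repetitions) In Example 4.2, take $\Theta=\{\theta_0\}$ and an interior point $x$. For each fixed $k$, the error $\widehat\mu^{R,k}(x)-\mu(x)$ converges in probability to a positive constant. If $k\le(1/3-\epsilon)\ln n/\ln\ln n$ for some $\epsilon\in(0,1/3)$, then $n^{1/3}\{\widehat\mu^{R,k}(x)-\mu(x)\}\to\infty$ in probability.*

## 5 Concluding remarks

Keeping time in the regression function is usually viewed as a price paid for flexibility. The results above show that it also stabilizes Cholesky de-correlation, and that repeating the step protects against feedback when (2) is correct.

Several points remain open. For kernels with $b_K>c_K$, Theorem 2 leaves a constant-factor gap when $\kappa$ is large at an end point. For growing $m$ it concerns only convergence of the algorithm, and says nothing about the accuracy of the limit. The rate for $\widehat\theta$ in Theorem 3 suffices for the oracle property, but we do not claim that it is optimal. Nor do we claim full efficiency for $\widehat\mu^R$: for exogenous designs, the weighting of [15] can give a smaller variance.

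## Appendix. Proof of the main results

Constants $C$ may change from line to line. We write $U_n=\widetilde O(r_n)$ if, for every $\epsilon>0$, $\Pr(|U_n|>n^\epsilon r_n)$ decreases faster than every power of $n$. Such bounds, when their constants are uniform, survive maxima over polynomially many indices.

**Lemma 1.** *Let each subject contribute a finite set of points in $[0,1]^r$. Partition this set into cubes of side $\delta\ge1/n$. Suppose that the number $V$ of points of one subject in any cube satisfies $\mathrm EV^\nu\le C_\nu\lambda_n$ for all integers $\nu\ge1$, where $n\lambda_n\ge1$. Then the total counts differ from their means by $\widetilde O\{(n\lambda_n)^{1/2}\}$, uniformly over the cubes.*

**Proof.** By Rosenthal's inequality, the $\nu$th absolute moment of a centered count is at most $C_\nu'(n\lambda_n)^{\nu/2}$ for $\nu\ge2$. Apply Markov's inequality and a union bound. □

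Under Assumptions 1 and 3, the eigenvalues of $M(x)=\mathrm E\widehat M(x)$ are bounded away from zero and infinity, because a full quadrant of each window lies in $\mathcal X$. Apply Lemma 1 to the design points with $\delta\asymp n^{-c}h$ and $c>0$ small. The edge of a window meets a fraction $O(\delta/h)$ of its cubes, and the kernel is Lipschitz inside it. Hence $\widehat M-M\to0$ uniformly and, outside an event of superpolynomially small probability,

$$|s(x,y)|\le Ch^{-2}1\{|y-x|_\infty\le h\}.\tag{5}$$

**Proof of Theorem 1.** By Assumption 2, Lemma 1 and $\alpha<1/3$, we may assume that every cube of side $2h$ contains at most $Cnh^3$ of the points $(X_{ij},t_{i\ell})$, $\ell<j$.

For $0<b\le1/h$, put $\|g\|_b=\sup_{t,z}e^{-bt}|g(t,z)|$. A pair contributing to $\widehat A_\theta g(t,z)$ satisfies $t_{i\ell}<t_{ij}\le t+h$. Sort these pairs by $t_{i\ell}$ into intervals of length $h$. By (5),

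$$|\widehat A_\theta g(t,z)|\le C|\theta|\,\|g\|_b\,h\sum_{l\ge0}e^{b(t+h-lh)}\le\frac{C|\theta|}b\,e^{bt}\|g\|_b .\tag{6}$$

Since $\|g\|_b\le\|g\|\le e^b\|g\|_b$, it follows that $\|\widehat A_\theta^k\|\le e^b(C|\theta|/b)^k$. Taking $b=\min(k,1/h)$ gives (4). The remaining assertions follow from the spectral radius formula and the Neumann series. □

**Proof of Theorem 2.** Let $\widehat\Gamma$ put mass $\{nm(m-1)\}^{-1}$ at each pair $(X_{ij},X_{i\ell})$, $\ell<j$. Write $y=(t_y,z_y)$ and $y'=(t',z')$. The mean $\Gamma$ of $\widehat\Gamma$ has density $p(y)p(y')1\{t'<t_y\}$. With $\tilde s=ms$, the operator $B=\widehat A/\{(m-1)h\}$ is

$$Bg(x)=\frac1h\int\tilde s(x,y)\phi(t_y,t')g(y')\,\widehat\Gamma(dy,dy').$$

*Step 1 (Replacing sums by integrals).* Take $\delta\asymp n^{-c}h$, with $c>0$ so small that $n\delta^4$ grows polynomially. Let $V$ be the number of pairs of one subject in a grid cube $Q\subset[0,1]^4$. Expanding $V^\nu$ according to the number of distinct visits involved, and using $m\delta^2\le1$, gives $\mathrm EV^\nu\le C_\nu m^2\delta^4$. For single visits the bound is $C_\nu m\delta^2$. Lemma 1 now yields

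$$\max_Q|\widehat\Gamma(Q)-\Gamma(Q)|=o_p(\delta^4),\tag{7}$$

$$\tilde s(x,y)=h^{-2}\Big\{\frac{K^x((y-x)/h)}{p(y)}+o_p(1)\Big\}1\{|y-x|_\infty\le h\},\tag{8}$$

uniformly in $x$ and $y$. Here $K^x$ is the bounded equivalent kernel of local linear smoothing for the uniform design. If $x=(t,z)$ and $h\le z\le1-h$, then $K^x(u,v)=K^t(u)K(v)$, where $K^t(u)$ equals $K_{t/h}(u)$ for $t<h$, $K_{(1-t)/h}(-u)$ for $t>1-h$, and $K(u)$ otherwise.

In the integrals below, once (8) is substituted, the oscillation of the integrand on a grid cube is $o(1)$ times the stated envelope. The exceptions are cubes meeting a discontinuity, which carry a vanishing fraction of the integral of the envelope. By (7), replacing $\widehat\Gamma$ by $\Gamma$ therefore costs $o_p(1)$ times the integral of the envelope.

*Step 2 (Upper bound).* Define

$$a(t)=\int|K^t(u)|e^{\beta u}du,\qquad J(t)=\frac1h\int_0^ta(t')e^{-\beta(t-t')/h}dt' .$$

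The function $a$ is bounded away from zero and infinity. Fix $\chi_0\ge1$. Let $\chi=1$ on $[h,1-h]$ and $\chi=\chi_0$ elsewhere, and put $w(t,z)=\chi(z)a(t)e^{\beta t/h}$. If $|B|$ is obtained from $B$ by taking absolute values of $\tilde s$ and $\phi$, then the supremum norm weighted by $1/w$ gives $\varrho(B)\le\sup(|B|w)/w$.

The integrand of $e^{-\beta t/h}|B|w(x)$ has envelope

$$Ch^{-3}\chi(z')e^{-\beta(t-t')/h}1\{|y-x|_\infty\le h,\ t'\le t+h\}.$$

Its integral is $O(1)$, and the part with $\chi(z')\ne1$ contributes $O(\chi_0h)$. For $h\le z\le1-h$, Step 1 and the continuity of $p$ and $\phi$ give, uniformly,

$$e^{-\beta t/h}|B|w(x)=\int|K^t(u)|e^{\beta u}(\kappa J)(t+hu)\,du+o_p(1)\le a(t)\sup(\kappa J)+o_p(1).$$

For the other values of $z$, the left side is at most $C+o_p(1)$, with $C$ independent of $\chi_0$. As $\chi_0$ is arbitrary, $\varrho(B)\le\sup(\kappa J)+o_p(1)$.

Now $hJ'=a-\beta J$. By the definition of $b_K$, we have $J\le b_K$ on $[0,h]$ and $a\le\beta b_K$ on $[h,1]$. Hence $J\le b_K$ everywhere. Also $a=\beta c_K$ on $[h,1-h]$, so $J\to c_K$ uniformly on compact subsets of $(0,1)$. The upper bound follows.

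*Step 3 (A bound on all eigenvalues).* Let $\lambda_l$ be the nonzero eigenvalues of $B$, with algebraic multiplicity. The $\lambda_l^2$ are the nonzero eigenvalues of the operator on $L^2(\widehat\Gamma)$ whose kernel, at the pairs $(y_1,y_1')$ and $(y_2,y_2')$, is

$$h^{-2}\phi(t_2,t_2')\int\tilde s(y_1',y)\phi(t_y,t')\tilde s(y',y_2)\,\widehat\Gamma(dy,dy').$$

By (7), cubes of side $2h$ have $\widehat\Gamma$-mass at most $Ch^4$ with probability tending to one. The kernel is then bounded by $Ch^{-2}1\{t_2\le t_1'+2h\}$.

Conjugating by the multiplier $\exp\{(t_y+t')/(2h)\}$ preserves the eigenvalues and multiplies the kernel by

$$\exp\Big\{-\frac{t_1-t_1'}{2h}-\frac{t_1'-t_2}h-\frac{t_2-t_2'}{2h}\Big\}.$$

Summing over cubes of side $h$ shows that the new kernel has squared Hilbert–Schmidt norm at most $Ch^{-4}h^3$. Schur's inequality gives

$$\sum_l|\lambda_l|^4\le C/h.\tag{9}$$

*Step 4 (Lower bound).* Fix an even $k\ge6$. With $y_{k+1}=y_1$,

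$$\operatorname{tr}B^k=h^{-k}\int\prod_{l=1}^k\tilde s(y_l',y_{l+1})\phi(t_l,t_l')\,\widehat\Gamma(dy_l,dy_l').$$

Here $t_l'<t_l$ and $|t_{l+1}-t_l'|\le h$ around a closed cycle, so all the times lie within $kh$ of one another. The integrand, including $h^{-k}$, is $O(h^{-3k})$ on a set of volume $O(h^{3k-1})$. Boundary layers occupy a fraction $O(h)$ of this set.

Apply Step 1 to the product measure and integrate out the covariate coordinates. Then substitute $t_l-t_l'=hv_l$ and $t_{l+1}-t_l'=hu_l$. The constraints are $v_l>0$ and $\sum v_l=\sum u_l$, so

$$h\operatorname{tr}B^k\to_p q_k\int_0^1\kappa(t)^kdt,\qquad q_k=\frac{\mathrm E(U_1+\dots+U_k)_+^{k-1}}{(k-1)!},$$

where the $U_l$ are independent with density $K$. Together with (9), this gives

$$\varrho(B)^{k-4}\ge C^{-1}q_k\int_0^1\kappa(t)^kdt-o_p(1),$$

where $C$ does not depend on $k$.

The minimizer $\beta$ satisfies $\Psi'(\beta)/\Psi(\beta)=1/\beta$. By Cramér's theorem, $\Pr(U_1+\dots+U_k\ge k/\beta)^{1/k}\to\Psi(\beta)/e$. By Stirling's formula, $\{(k/\beta)^{k-1}/(k-1)!\}^{1/k}\to e/\beta$. Thus $\liminf q_k^{1/k}\ge c_K$. Since $(\int\kappa^k)^{1/k}\to\kappa^*$, letting $k\to\infty$ proves the lower bound.

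*Step 5 (The uniform kernel).* Here $\Psi(b)=\sinh(b)/b$ and $\tanh\beta=\beta/2$. This gives $\beta=1.915\ldots$, $\Psi(\beta)=1.733\ldots$ and $c_K=0.905\ldots$.

The function $K_y$ is affine on $[-y,1]$. It is nonnegative for $y\ge1/2$, and $K_{1/2}(u)=8(1-u)/9$. For $y<1/2$, its negative part is supported in $[2/3,1]$ and has mass

$$\omega(y)=\frac{(1-2y)^2}{3(1-y^2)}\le\frac13 .$$

Let $y<y'$ with $y'\in\{1/2,1\}$. The difference $K_y-K_{y'}$ is negative on $(-y',-y)$, affine on $[-y,1]$, and orthogonal to affine functions. Its sign pattern is therefore $-,+,-$. Subtracting from a convex function $\psi$ its affine interpolant at the two sign changes shows that $\int K_y\psi\le\int K_{y'}\psi$.

For $y\ge1/2$, this gives $a_\pm(y)\le\Psi(\beta)$. For $y<1/2$, direct integration gives $\int K_{1/2}(u)e^{\pm\beta u}du<1.29$, so that

$$a_-(y)\le1.29+\tfrac23e^{-2\beta/3}<\Psi(\beta),\qquad a_+(y)\le1.29+2e^\beta\omega(y).$$

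Because $(1-2y)e^{2y}\le1-y^2$, we have $\omega(y)e^{\beta y}\le(1-2y)/3$. Hence, for $y<1/2$,

$$\{a_+(y)-\Psi(\beta)\}e^{\beta y}\le4.53(1-2y)-0.44(1+1.9y)\le4.1-9.8y .$$

The positive part of the right side has integral less than $0.86<c_K$. Therefore $\int_0^xa_+(y)e^{\beta y}dy\le c_K(e^{\beta x}-1)+c_K$ for all $x\in[0,1]$, and $b_K=c_K$. □

For the next lemma, assume the conditions of Theorem 3 and let $h=h_1$. Call an array $v$ a *mark* if $(v_{ij})_j$ is the same function of the data of each subject $i$. It may depend on $n$ and $\theta$, provided that its supremum and its Lipschitz constant over $\theta\in\Theta$ have all moments bounded in $n$. With $d_{ij}=d(x,X_{ij})$, define

$$b_v(x)=M(x)^{-1}\mathrm E\sum_jK_h(X_{ij}-x)d_{ij}v_{ij},\qquad \bar Sv=(1,0,0)\,b_v,$$

$$\zeta_i(x)=(1,0,0)M(x)^{-1}\sum_jK_h(X_{ij}-x)d_{ij}\{v_{ij}-d_{ij}^\top b_v(x)\},\qquad \eta_v=\frac1n\sum_i\zeta_i .$$

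Thus $\bar Sv$ is deterministic and $\mathrm E\zeta_i(x)=0$.

**Lemma 2.** *For marks $v$ and $w$, the following hold uniformly in $\theta\in\Theta$.*

*(a) $\|\eta_v\|=\widetilde O(n^{-3/10})$ and $\|Sv-\bar Sv-\eta_v\|=\widetilde O(n^{-3/5})$. The same bounds hold with $h_2$ in place of $h_1$.*

*(b) $\sup_{|\vartheta|\le1}(\|SL_\vartheta\eta_v\|+\|S_2L_\vartheta\eta_v\|)=\widetilde O(n^{-2/5})$.*

*(c) $n^{-1}\sum_{i,j}w_{ij}\eta_v(X_{ij})=\widetilde O(n^{-1/2})$.*

**Proof.** Values of a mark above $n^\epsilon$ contribute less than any power of $1/n$ to the moments below. We may therefore compute as if marks were bounded, at the cost of arbitrarily small powers of $n$. In particular we use $|\zeta_i(x)|\le C\sum_jK_h(X_{ij}-x)$. All the averages are Lipschitz in $(x,\theta)$ with polynomial constants, so a polynomial grid reduces the claims to fixed $(x,\theta)$.

For (a), note that

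$$Sv-\bar Sv=(1,0,0)\widehat M^{-1}\,\frac1n\sum_{i,j}K_h(X_{ij}-x)d_{ij}(v_{ij}-d_{ij}^\top b_v).$$

By Rosenthal's inequality, this centered average and $\widehat M-M$ are both $\widetilde O\{(nh^2)^{-1/2}\}$. Replacing $\widehat M^{-1}$ by $M^{-1}$ proves (a).

For (b), let $h'\in\{h_1,h_2\}$. The inverse moment matrix of the outer smoother is bounded. It is therefore enough to bound $n^{-2}\sum_{i,i'}H_{ii'}$, where

$$H_{ii'}=\sum_{\ell<j}K_{h'}(X_{ij}-x)\,c_{ij\ell}\,\zeta_{i'}(X_{i\ell})$$

and the $c_{ij\ell}$ are bounded functions of subject $i$. The terms with $i=i'$ contribute $\widetilde O\{(nh^2)^{-1}\}$.

For $i\ne i'$, let $\mathrm E_i$ denote integration over subject $i$. Then $\mathrm E_{i'}H_{ii'}=0$, and $G_{i'}=\mathrm E_iH_{ii'}$ is centered. Moreover $|G_{i'}|\le C\sum_j\psi(X_{i'j})$, where

$$\psi(y)=\mathrm E\sum_{\ell<j}K_{h'}(X_{ij}-x)K_h(y-X_{i\ell}).$$

Clearly $\int\psi\le C$. Bounding the covariate factor of $K_h$ by $C/h$ and using Assumption 2 gives $\psi\le C/h$. Rosenthal's inequality then yields $n^{-1}\sum_{i'}G_{i'}=\widetilde O\{(nh)^{-1/2}\}=\widetilde O(n^{-2/5})$.

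The remaining kernel $H^0_{ii'}=H_{ii'}-G_{i'}$ is centered in each argument. For such kernels and $r\ge2$, the Rosenthal-type inequality for U-statistics [3] bounds $\mathrm E|\sum_{i\ne i'}H^0_{ii'}|^r$ by

$$C_r\Big[n^r\{\mathrm E(H^0_{12})^2\}^{r/2}+n^{1+r/2}\sum_{l=1}^2\mathrm E\{\mathrm E_l(H^0_{12})^2\}^{r/2}+n^2\mathrm E|H^0_{12}|^r\Big].$$

In our case $\mathrm E(H^0_{12})^2\le Ch^{-4}$, $\mathrm E_l(H^0_{12})^2\le Ch^{-6}$ and $|H^0_{12}|\le Ch^{-4}$. After division by $n^2$, this part is $\widetilde O\{(nh^2)^{-1}\}=\widetilde O(n^{-3/5})$. This proves (b).

For (c), repeat the argument with $H_{ii'}=\sum_jw_{ij}\zeta_{i'}(X_{ij})$. The corresponding function $\psi$ is now bounded. □

**Proof of Theorem 3.** Put $\Phi_\theta=I-L_\theta$, $R_\theta=(I-\widehat A_\theta)^{-1}$, $\vartheta=\theta-\theta_0$ and $\delta_n=n^{-2/5}$. All remainders are uniform over $\Theta$ and are measured in supremum norm.

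The operator $R_\theta$ is bounded by Theorem 1, and $R_\theta=I+R_\theta\widehat A_\theta$. Lemma 2(a) and (b) therefore give, for every mark $v$,

$$R_\theta(Sv-\bar Sv)=\eta_v+\widetilde O(\delta_n).\tag{10}$$

Assumption 5 implies $\bar Se=0$. Since $S$ reproduces affine functions, (5) implies $\|S\mu-\mu\|\le Ch_1^2$. Hence

$$\xi:=\widehat\mu_{\theta_0}-\mu=R_{\theta_0}(S\mu-\mu+Se)=\eta_e+\widetilde O(\delta_n).\tag{11}$$

By Assumption 2, the deterministic operator $\bar SL_\theta$ also satisfies (6). By Assumption 5, $\bar S\Pi$ is bounded. Thus the $\mathbb R^q$-valued function $\gamma_\theta=(I-\bar SL_\theta)^{-1}\bar S\Pi$ is bounded and Lipschitz in $\theta$, uniformly for large $n$.

The coordinates of $v=\Pi+L_\theta\gamma_\theta$ are marks, and $\bar Sv=\gamma_\theta$. Consequently $R_\theta S\Pi-\gamma_\theta=R_\theta(Sv-\bar Sv)$. Subtract the fixed point equations at $\theta$ and $\theta_0$, and use (10), (11) and Lemma 2(b). This gives

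$$\widehat\mu_\theta-\widehat\mu_{\theta_0}=-R_\theta SL_\vartheta(\varepsilon-\xi)=-(\gamma_\theta+\eta_v)^\top\vartheta+|\vartheta|\widetilde O(\delta_n).\tag{12}$$

Let $r_\theta=\Phi_\theta(Y-\widehat\mu_\theta)$ and $D_\theta=\Pi-\Phi_\theta\gamma_\theta$. By (11) and (12),

$$r_{\theta_0}=e-\Phi_{\theta_0}\eta_e+\widetilde O(\delta_n),$$

$$r_{\theta_0}-r_\theta=D_\theta^\top\vartheta-L_\vartheta\eta_e-\Phi_\theta\eta_v^\top\vartheta+|\vartheta|\widetilde O(\delta_n).$$

Write $\langle u,u'\rangle_n=n^{-1}\sum_{i,j}u_{ij}u'_{ij}$ and multiply these two expansions. Since $(D_\theta)_{ij}$ is $\mathcal F_{ij}$-measurable, $\langle e,D_\theta\rangle_n$ is a centered average and is $\widetilde O(n^{-1/2})$. Products of a mark with one $\eta$ are covered by Lemma 2(c), after transposing $L_\vartheta$ or $\Phi_\theta$ onto the mark. Products of two $\eta$'s are $\widetilde O(n^{-3/5})$. Thus

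$$\langle r_{\theta_0},r_{\theta_0}-r_\theta\rangle_n=|\vartheta|\widetilde O(\delta_n).\tag{13}$$

We claim that $\mathrm E\sum_j(D_\theta^\top u)_{ij}^2$ is bounded away from zero over unit vectors $u$, $\theta\in\Theta$ and large $n$. Suppose that it tends to zero along a sequence, and put $g=\gamma_\theta^\top u$. The term with $j=1$ is $\mathrm Eg(X_{i1})^2$, so $g\to0$ in Lebesgue measure by Assumption 6. As $g$ is bounded, $\mathrm E\sum_j(\Phi_\theta g)_{ij}^2\to0$. It follows that $u^\top\Lambda u\to0$, a contradiction.

By Rosenthal's inequality and a grid in $\theta$, the empirical second moments of $D_\theta$ are uniformly close to their means. With Lemma 2(a), there is therefore $c>0$ such that, with probability tending to one,

$$\langle r_{\theta_0}-r_\theta,r_{\theta_0}-r_\theta\rangle_n\ge c|\vartheta|^2\quad\text{for all }\theta\in\Theta .$$

At $\theta=\widehat\theta$, minimality bounds the left side by twice (13). Hence $|\widehat\theta-\theta_0|=\widetilde O(\delta_n)$.

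By (11) and (12), we now have $\widehat\mu_{\widehat\theta}-\mu=\eta_e+\widetilde O(\delta_n)$. Lemma 2(b) gives

$$\widehat\mu^R-S_2(\mu+e)=-S_2\Pi^\top(\widehat\theta-\theta_0)+S_2L_{\widehat\theta}(\widehat\mu_{\widehat\theta}-\mu)=\widetilde O(\delta_n)=o_p(n^{-1/3}).$$

At an interior point, Taylor expansion of $S_2\mu$ gives the stated bias, and

$$S_2e(x)=\frac1{nf(x)}\sum_{i,j}K_{h_2}(X_{ij}-x)e_{ij}+o_p(n^{-1/3}).$$

The terms of one subject are martingale differences, so this sum has variance $\{1+o(1)\}\sigma^2\nu_0^2/\{nh_2^2f(x)\}$. The Lyapunov ratio over subjects is $O\{(nh_2^2)^{-1/2}\}$ by Assumption 5. This proves the normal limit.

Finally,

$$\widehat\mu^{R,k}-\widehat\mu^R=S_2L_{\widehat\theta}\widehat A_{\widehat\theta}^{\,k}(SY-\widehat\mu_{\widehat\theta}),\tag{14}$$

and $\|SY-\widehat\mu_{\widehat\theta}\|=\widetilde O(1)$. For $k\ge(1/3+\epsilon)\ln n/\ln\ln n$, the bound (4) is at most $n^{-1/3-\epsilon+o(1)}$. So (14) is $o_p(n^{-1/3})$. □

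**Proof of Theorem 4.** Assume (iii). Multiplication by $e^{-bt}$ is self-adjoint and leaves $\mathcal V$ invariant, so it commutes with $P$. Conjugating $A_\phi$ by it gives a kernel bounded by $Ce^{-b(t-t')}1\{t'<t\}$. By Schur's test this kernel has norm at most $C/b$. Thus $\varrho(PA_\phi)\le C/b$ for every $b>0$, which is (ii). The Neumann series shows that (ii) implies (i).

Suppose that (iii) fails. By a monotone class argument, $P$ fails to commute with multiplication by $1\{t\le\tau\}$ for some $\tau$. Since $P$ is self-adjoint, there are $u$ supported in $\{t>\tau\}$ and $v$ supported in $\{t\le\tau\}$ with $\langle Pu,v\rangle=2$. Put $Tg=\langle g,v\rangle u$. Then $PT$ has the isolated eigenvalue $2$, with eigenfunction $Pu$.

Relative to $f(y)dy$, the kernel of $T$ is $u(x)v(y)$. It is supported on the set $E$ where $y$ is earlier than $x$. The kernel of $A_\phi$ is $\phi(x,y)f_2(x,y)/\{f(x)f(y)\}$.

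As $\phi$ ranges over polynomials, these kernels are dense in $L^2(E,f\otimes f)$. Indeed, if $F$ is orthogonal to all of them, then $Ff_2$ has vanishing moments of every order, so $F=0$ almost everywhere on $E$. We can therefore make $PA_\phi$ arbitrarily close to $PT$ in operator norm. Isolated eigenvalues of finite multiplicity persist under small perturbations, so some $PA_\phi$ has an eigenvalue of modulus greater than one. The real and imaginary parts of its eigenfunction belong to $\mathcal V$, and (i) fails. □

**Proof of Theorem 5.** Write $L=L_{\theta_0}$, $\widehat A=SL$ and $\widehat A_2=S_2L$. The pair density equals one on time-ordered pairs, so the population operator is

$$Ag(t,z)=\frac{\theta_0}{2-t}\int_0^t\!\int_0^1g(t',z')\,dz'\,dt' .$$

The functions $g_j=A^j1$ satisfy

$$\frac{(\theta_0t/2)^j}{j!}\le g_j(t,z)\le\frac{(\theta_0t)^j}{j!}.\tag{15}$$

For bounded $g$, we have $\bar SLg=\bar S(Ag)$, and $Ag$ has Lipschitz constant at most $C\|g\|$. Apply Lemma 2(a) to the bounded marks $Lg_j/\|g_j\|$. With probability tending to one, for all $j\le\ln n$,

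$$\|(\widehat A-A)g_j\|+\|(\widehat A_2-A)g_j\|\le n^{-1/7}\|g_j\|.\tag{16}$$

Whenever a second visit occurs, $\varepsilon_{i1}=1$. Hence $SY=\widehat A1+Se$. By (11) and Lemma 2(a), $SY-\widehat\mu_{\theta_0}=\widehat A1+\widetilde O(n^{-3/10})$. Insert this in (14), and use the identity

$$\widehat A_2\widehat A^{k+1}1-g_{k+2}=(\widehat A_2-A)g_{k+1}+\sum_{j=0}^k\widehat A_2\widehat A^{k-j}(\widehat A-A)g_j .$$

Theorem 1 gives $\|\widehat A^l\|\le C^l/l!$ for $l\le\ln n$. By (15), (16) and the binomial theorem, with probability tending to one,

$$\|\widehat\mu^{R,k}-\widehat\mu^R-g_{k+2}\|\le n^{-1/7}C^{k+2}/k!\,.$$

For $k=o(\ln n)$, the right side is $o\{g_{k+2}(x)\}$ by (15). Also $\widehat\mu^R(x)-\mu(x)=O_p(n^{-1/3})$ by Theorem 3. Therefore

$$\widehat\mu^{R,k}(x)-\mu(x)=\{1+o_p(1)\}g_{k+2}(x)+O_p(n^{-1/3}).$$

For fixed $k$, the limit is $g_{k+2}(x)>0$. For $k\le(1/3-\epsilon)\ln n/\ln\ln n$, (15) gives $g_{k+2}(x)\ge n^{-1/3+\epsilon-o(1)}$, which proves the second assertion. □
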